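# No Stand-Ins: Uncomputable Surrogate Size and Undecidable Pruning for MNI-Frequent Patterns of Large Fixed Size

Claude

*Autonomous unpublished manuscript*

"So we now use the country itself, as its own map" — Lewis Carroll, *Sylvie and Bruno Concluded*

## ABSTRACT

MaNIACS approximates the Minimum Node Image (MNI) frequencies of subgraph patterns by sampling vertices, searching for patterns in the whole input graph, and pruning candidates by anti-monotonicity. We prove limits on improving each of these steps, for vertex-induced patterns and additive error ε.

Our main result is that the input cannot be replaced by a small *surrogate* graph. There is a (large) constant k such that the worst-case size of a graph reproducing, within ε, the frequencies of all patterns with up to k vertices grows faster than every computable function of 1/ε. This holds for unlabeled inputs of maximum degree 6, with no restriction on the surrogate. For the same k, complete pruning is undecidable, even with an error margin. The proof combines the undecidability of subgroup tests with a new rigidity theorem for the MNI-frequency.

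By contrast, O(k²/ε²) sampled vertices estimate all the frequencies with constant probability, for any number of labels. For large k this is optimal among estimators that see only the components of the sampled vertices.

## CCS CONCEPTS

• **Information systems → Data mining**; • **Theory of computation → Sketching and sampling; Computability**.

## KEYWORDS

Minimum Node Image, Graph summaries, Undecidability

## 1 INTRODUCTION

Frequent Subgraph Pattern Mining (FSPM) asks for the small connected graphs that are common in one large graph. Under the MNI measure [4], a pattern is frequent when each of its vertices can be matched to a large fraction of the vertices of the input.

There are two ways to speed up this task by sampling. The first builds a small graph and runs an exact miner on it [14, 15]. Once the small graph is built, the input can be discarded, but these methods come without guarantees. The second is MaNIACS, by Preti, De Francisci Morales, and Riondato [13]. It samples vertices but looks for the patterns around them in the whole input, and it bounds the error of every frequency that it reports for a frequent pattern.

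Can the first approach be given a guarantee like that of the second? In principle it can. For a fixed label set, pattern size, and accuracy, a pigeonhole argument gives every graph a surrogate whose size does not depend on the input. The question is how large that surrogate must be. A related question concerns pruning. MaNIACS discards a pattern when one of its parents is infrequent. For itemsets there are stronger deduction rules, and the best possible deductions can be computed [5, 6]. One may hope for the same here.

The key difficulty in proving a lower bound is that the MNI-frequency sees very little. It ignores a pattern as soon as one vertex of the pattern has few images. A surrogate can therefore use a handful of high-degree *hubs* as shared witnesses for all its other vertices, and the spurious patterns that this creates go unnoticed. On a broad class of labeled graphs this trick gives surrogates of size O(1/ε) (Prop. 4.1). A hard instance must defeat every such use of hubs.

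**Contributions.** All results concern vertex-induced patterns and additive error.

- We construct unlabeled graphs of maximum degree 6 that are *MNI-rigid*: any graph with nearly the same frequencies, whatever its degrees, has nearly the same local structure (Thm. 4.4).
- For every sufficiently large fixed k, the worst-case size of a surrogate for all patterns with up to k vertices eventually exceeds every computable function of 1/ε (Thm. 4.6). We do not compute how large k must be.
- For the same k, no algorithm prunes every candidate that given frequency bounds rule out while keeping every candidate that they allow, even with an error margin (Thm. 4.7). Among unlabeled 2-connected twin-free patterns alone, anti-monotonicity is the only constraint (Prop. 4.2).
- The worst-case sample size for estimating all frequencies from the components of uniformly sampled vertices is Θ(k²/ε²), for large k and constant failure probability, whatever the number of labels (Thm. 4.3).

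## 2 RELATED WORK

Bringmann and Nijssen [4] introduced the MNI support, and GraMi [7] mines it exactly. Zou and Holder [15] and Purohit et al. [14] study mining on a sampled graph empirically. The error bound of MaNIACS [13] depends on an empirical VC-dimension computed from the sample. We know of no earlier lower bound on the size of MNI surrogates.

**Undecidability.** Alon observed that the distribution of radius-r neighborhoods of a bounded-degree graph is approximated by that of a graph of bounded size, and Lovász asked for an effective bound [11, Ch. 19]. Bowen, Chapman, Lubotzky, and Vidick [2, 3] refuted the Aldous–Lyons conjecture by proving that subgroup tests are undecidable. Lyons, Terlov, and Vidnyánszky [12] deduced that no bound computable from ε and r exists. Theirs is the closest result to ours.

A graph that preserves radius-k neighborhoods also preserves the MNI-frequencies of k-vertex patterns, but the converse fails. Our lower bound therefore applies to a much larger class of approximating graphs, and it holds with k fixed.

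Several of our tools are borrowed. Simulating a machine by local rules goes back to tiling problems [1], and encoding labels by pendant paths is folklore. Hatami and Norin [10] used extremal densities to pin down integers in an undecidability proof for dense graphs. Fu, Miller, and Slofstra [8] proved undecidability with a fixed number of statistics, for *exact* membership in sets of quantum correlations.

## 3 PRELIMINARIES

### 3.1 Graphs and frequent patterns

Graphs are finite, nonempty, simple, undirected, and vertex-labeled. *Unlabeled* means that there is a single label. We write |G| for the number of vertices of G. Balls are induced subgraphs. Two non-adjacent vertices with the same label and the same neighbors are *twins*.

A *pattern* is a connected graph with at most k vertices. A *copy* of P in G is an injective map that preserves labels, adjacency, and non-adjacency. If a copy exists, P *occurs* in G. The *image set* Z_G(P,v) is the set of images of the vertex v over all copies. It depends only on the *orbit* of v under the automorphisms of P. The *frequency* of P is

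$$f_G(P)=\min_{v}\frac{|Z_G(P,v)|}{|G|}.$$

For a sample S of vertices, the estimate f_S(P) used by MaNIACS is the minimum over v of the fraction of S that lies in Z_G(P,v).

### 3.2 Surrogates and pruners

A graph H is a *(k,ε)-surrogate* of G if |f_H(P) − f_G(P)| ≤ ε for every pattern P with at most k vertices. Mining H then approximates mining G at every threshold. We do not require H to be a subgraph of G, or to be sparse.

Let N_k(ε) be the least N such that every unlabeled graph of maximum degree at most 6 has an unlabeled (k,ε)-surrogate with at most N vertices. This number is finite: cut the cube of frequency vectors into boxes of side ε, and choose one graph from each box that contains one.

A *table* is a finite list of rational upper and lower bounds on the frequencies of unlabeled patterns. A *complete pruner for size k* is an algorithm that receives a table satisfied by at least one graph, a pattern P, and rationals τ and ε > 0. It always answers, subject to two requirements:

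- It answers *keep* if some graph satisfies the table and has f(P) ≥ τ.
- It answers *prune* if no graph has f(P) ≥ τ − ε and satisfies the table with every bound relaxed by ε.

### 3.3 Actions and tests

An *action* is a finite nonempty set X with permutations g₁,…,g_d, its *generators*. Words in the generators and their inverses act on X. For a finite set W of words, let μ_X^W be the distribution of the set {w ∈ W : wx = x} for a uniform x ∈ X.

A *test* T = (d,W,𝒟) also specifies a family 𝒟 of subsets of W. A point x *passes* if {w ∈ W : wx = x} ∈ 𝒟. The *error* err_T(X) is the fraction of points that do not pass.

**Theorem 3.1** ([2, Thms. 7.3 and 7.4], [3, Thm. 1.1]). *From a Turing machine M one can compute a test T_M and a rational λ_M ∈ (0,1] with the following properties. If M halts, there are actions with arbitrarily small error on T_M. If M does not halt, every action has error at least λ_M.*

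The tests of [2] choose at random among finitely many conditions of this form. Taking the conjunction of those with positive probability gives the version above.

## 4 LIMITS OF APPROXIMATE FSPM

We first show how much freedom hubs provide, and then construct graphs that take it away. All proofs are in App. A.

### 4.1 What twins can do

If a vertex is replaced by many twins, its neighbors become hubs and the rest of the graph has negligible weight.

**Proposition 4.1.** *Fix k and a finite label set. Every graph in which no vertex has two neighbors with the same label has a (k,ε)-surrogate with O(1/ε) vertices.*

Every graph of bounded degree can be labeled in this way with boundedly many labels. Hence lower bounds for neighborhood distributions do not by themselves say anything about MNI-frequencies.

Let ℬ be the family of unlabeled 2-connected patterns without twins. A function φ on ℬ is *anti-monotone* if φ(P) ≤ φ(Q) whenever Q occurs in P.

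**Proposition 4.2.** *For every anti-monotone φ : ℬ → [0,1] and every ε > 0, some graph G has |f_G(P) − φ(P)| ≤ ε for all P ∈ ℬ.*

The same construction determines the sample size. Here the vertices are drawn uniformly and independently.

**Theorem 4.3.** *(a) For every graph G, with any number of labels, a sample S of size O((k² + ln(1/δ))/ε²) satisfies |f_S(P) − f_G(P)| ≤ ε for all patterns P, with probability at least 1 − δ.*

*(b) Let k be sufficiently large and ε ≤ 1/6. Consider an estimator that sees, for each sampled vertex, the isomorphism type of its rooted connected component. To achieve this accuracy with probability 2/3 on all unlabeled graphs, it needs Ω(k²/ε²) samples.*

For fixed k and labels, the sample and one witness per sampled vertex and orbit induce a subgraph with O(1/ε²) vertices. That subgraph gives accurate frequencies *provided that only the sampled vertices are counted*. The rest of this section shows that the proviso cannot be removed at any computable cost.

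### 4.2 MNI-rigid graphs

Fix d. Let Γ be a connected cubic bipartite graph with at least d edges outside a spanning tree, for instance a prism over a long even cycle. Call its two vertex classes *left* and *right*, number its edges 1,…,q, and fix a base vertex o.

An *N-fold cover* Λ of Γ has N vertices over each vertex of Γ, and a perfect matching over each edge. Choose and orient d non-tree edges. Each defines a closed walk from o, and lifting these walks gives an action on the vertices of Λ over o. Every action Y arises from a cover Λ_Y: use g_i as the matching over the i-th chosen edge, and the identity elsewhere.

Let ρ = 2q + 1 and ℓ = 2ρ + 7. The unlabeled graph G(Λ) is built as follows.

1. Each edge of Λ becomes a vertex, called a *corner*. Its *type* is the number of the edge of Γ below it.
2. For each vertex of Λ, the three corners at that vertex are joined pairwise by new paths, called *sides*, which form a *triangle*. The sides have length ℓ over a left vertex and ℓ + 1 over a right vertex.
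3. Each corner of type e receives two pendant paths, called *tails*, of lengths e and ρ − e.

Corners have degree 6, and all other vertices have degree at most 2.

**Theorem 4.4 (Rigidity).** *For every finite set W of words on d generators there are constants k and K with the following property. If Y is an action, ε < 1/K, and H is an unlabeled (k,ε)-surrogate of G(Λ_Y), then there is an action Y′ with*

$$|Y'|\le |H|\qquad\text{and}\qquad \|\mu^W_{Y'}-\mu^W_Y\|_1\le K\varepsilon .$$

The idea is to expose hubs through symmetry. Suppose that many corners of H share a hub as the far end of a side. Then H contains a chain of four corners joined by three sides of equal length, which G(Λ_Y) does not. Reversing the chain exchanges the hub with an ordinary corner. So every *orbit* of the chain has many images, and the MNI-frequency detects it.

### 4.3 One set of words for all tests

The pattern size in Thm. 4.4 depends on W. To keep it fixed, we simulate every test with the same words, and encode the test in the values of the statistics.

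**Lemma 4.5.** *There is a finite set W₀ of words on d₀ generators such that, from any test T, one can compute K_T ≥ 1 with the following property. Let η < 1/K_T and err_T(X) ≤ η. Then there is an action Y with d₀ generators such that every action Y′ with*

$$\|\mu^{W_0}_{Y'}-\mu^{W_0}_Y\|_1\le\eta$$

*yields an action X′ with |X′| ≤ |Y′| and err_T(X′) ≤ K_T η.*

### 4.4 The main results

Let k₀ be the pattern size that Thm. 4.4 gives for W₀.

**Theorem 4.6.** *Let k ≥ k₀. For every computable function g : ℕ → ℕ, it holds that N_k(1/j) > g(j) for all sufficiently large j.*

This is a bound on the size of the best surrogate. Unlimited time to construct one does not help.

**Theorem 4.7.** *For k ≥ k₀, there is no complete pruner for size k.*

## 5 CONCLUSIONS

We showed that the vertex-sampling estimator of MaNIACS has optimal worst-case sample size among estimators that see the sampled components. For large fixed pattern size, it cannot be replaced by exact mining on a surrogate of computable size, and its pruning rules cannot be made complete. Our constant k₀ is far larger than the pattern sizes used in practice. The smallest k with uncomputable surrogate size remains open, as does the growth in k for fixed ε.

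## REFERENCES

[1] R. Berger. 1966. The undecidability of the domino problem. *Mem. AMS* 66.

[2] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. 2024. The Aldous–Lyons Conjecture I: Subgroup Tests. arXiv:2408.00110.

[3] L. Bowen, M. Chapman, and T. Vidick. 2025. The Aldous–Lyons Conjecture II: Undecidability. arXiv:2501.00173.

[4] B. Bringmann and S. Nijssen. 2008. What is frequent in a single graph? In *PAKDD*.

[5] T. Calders. 2004. Computational complexity of itemset frequency satisfiability. In *PODS*.

[6] T. Calders and B. Goethals. 2002. Mining all non-derivable frequent itemsets. In *PKDD*.

[7] M. Elseidy, E. Abdelhamid, S. Skiadopoulos, and P. Kalnis. 2014. GraMi: Frequent subgraph and pattern mining in a single large graph. *PVLDB* 7, 7.

[8] H. Fu, C. A. Miller, and W. Slofstra. 2021. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087.

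[9] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[10] H. Hatami and S. Norin. 2011. Undecidability of linear inequalities in graph homomorphism densities. *J. AMS* 24, 2.

[11] L. Lovász. 2012. *Large Networks and Graph Limits*. AMS.

[12] C. Lyons, G. Terlov, and Z. Vidnyánszky. 2025. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv preprint.

[13] G. Preti, G. De Francisci Morales, and M. Riondato. 2021. MaNIACS: Approximate Mining of Frequent Subgraph Patterns through Sampling. In *KDD*.

[14] S. Purohit, S. Choudhury, and L. B. Holder. 2017. Application-specific graph sampling for frequent subgraph mining and community detection. In *IEEE Big Data*.

[15] R. Zou and L. B. Holder. 2010. Frequent subgraph mining on a single large graph using sampling techniques. In *MLG*.

## A SUPPLEMENTARY MATERIAL

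### A.1 Proofs for Sect. 4.1

**Proof of Prop. 4.1.** Group the vertices of G by the set of pairs (P,v) whose image sets contain them. There are O(1) groups. From a group containing a fraction p of the vertices, choose a vertex x. Take the subgraph induced by one witnessing copy for each pair (P,v) of x, and replace x by ⌈pn⌉ twins. Let H be the disjoint union of these graphs. It has n + O(1) of these twins and O(1) other vertices.

Suppose that some vertex v of P has two neighbors with the same label. Then f_G(P) = 0. None of the twins is an image of v, so f_H(P) = O(1/n).

Otherwise, a copy of P in H uses at most one of the twins, since two would have a common neighbor in the copy. So a twin of x lies in Z_H(P,v) exactly when x ∈ Z_G(P,v), and the frequencies differ by O(1/n). Take n = O(1/ε). □

The next two proofs use a gadget C(𝒮), for 𝒮 ⊆ ℬ. For each P ∈ 𝒮 and each vertex v of P, take a copy of P marked at v. Identify all the marked vertices, and replace the resulting vertex by twins until there are n vertices in total. For 𝒮 = ∅, take n isolated vertices.

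A copy of Q ∈ ℬ uses at most one of the twins. As Q is 2-connected, the copy then lies within one of the glued patterns. So if Q occurs in no member of 𝒮, it does not occur in C(𝒮). If it occurs in some member, all n − O_k(1) twins lie in every image set of Q.

**Proof of Prop. 4.2.** Let 𝒮_i = {P ∈ ℬ : φ(P) ≥ i/m}, and take the disjoint union of C(𝒮₁),…,C(𝒮_m). By anti-monotonicity, Q occurs in a member of 𝒮_i exactly when φ(Q) ≥ i/m. So its frequency is within 1/m + O_k(1/n) of φ(Q). □

**Proof of Thm. 4.3.** (a) Let s be the sample size. By the Dvoretzky–Kiefer–Wolfowitz inequality, all label frequencies are estimated within ε/2, except with probability 2exp(−sε²/8). In that case, any pattern that uses a label of frequency at most ε/2 has both f_G and f_S in [0,ε].

Put each remaining pattern in class j ≥ 1 if its rarest label has frequency in (2^{−j}, 2^{1−j}]. If class j is nonempty then ε < 2^{2−j}. The class uses fewer than 2^j labels, so it has at most k·2^{k²+jk} pairs (P,v). Each of its patterns has f = f_G(P) ≤ 2^{1−j}.

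The number of samples in the smallest image set of P is Binomial(s,f), and the number in any other image set stochastically dominates it. An overestimate requires an upper deviation for the smallest set, and an underestimate requires a lower deviation for some set. By Bernstein's inequality [9], each such event has probability at most

$$\exp\!\left(-\frac{s\varepsilon^2}{2f+2\varepsilon/3}\right)\le\exp(-2^js\varepsilon^2/8).$$

The total failure probability is thus at most

$$2e^{-s\varepsilon^2/8}+\sum_{j\ge1}2k\,2^{k^2+jk}e^{-2^js\varepsilon^2/8}.$$

This is at most δ when sε² is a large constant times k² + ln(1/δ).

(b) Let ℬ_k consist of the members of ℬ with exactly k vertices. Almost all graphs are 2-connected and have no twins, so ln|ℬ_k| = Ω(k²).

For Q ∈ ℬ_k, draw 𝒮 ⊆ ℬ_k by including Q with probability 1/2 + 3ε and, independently, each other pattern with probability 1/2. We may assume that ε is rational. Let G_Q be a disjoint union of gadgets C(𝒮) in these proportions. For large n, the frequencies of the members of ℬ_k are within ε/4 of their inclusion probabilities. Estimates with error ε therefore identify Q.

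Each observation is a randomized function of one draw of 𝒮, whose Kullback–Leibler divergence from the uniform distribution is at most 36ε². For uniform Q, Fano's inequality gives 36sε² ≥ (2/3)ln|ℬ_k| − ln 2. □

### A.2 Proof of Theorem 4.4

For an N-fold cover Λ we have |G(Λ)| = βN, where β depends only on Γ. Let S_e(r) be the tree formed by six paths from a common center, of lengths e, ρ − e, r, r, r, r. The construction gives two facts about every G(Λ).

- **(G1)** For ρ ≤ r ≤ ℓ − 1, the radius-r ball around a corner of type e is S_e(r). Moreover, S_e(r) is a subgraph of S_{e′}(r) only if e = e′.
- **(G2)** No cycle is shorter than 3ℓ. Every path of length less than 2ℓ between two corners is a side. Each corner lies in exactly one triangle of each side length.

We use three families of patterns.

- For 1 ≤ r ≤ ℓ − 1, the *broom* B_r is a path of length r with two leaves added at each end.
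- For r ∈ {ℓ, ℓ + 1}, the *chain* Q_r is a path v₀…v_{3r} with two leaves added at each of v₀ and v_{3r}, and one leaf at each of v_r and v_{2r}.
- The *bow tie* A_e is induced by the two triangles at a corner of type e (its *center*), the tails of the center, and the first vertex of each tail of the other four corners.

By (G2), no broom occurs in G(Λ). No chain occurs either, because v₀, v_r, v_{2r}, v_{3r} would be four corners of one triangle. The bow ties around the N corners of type e are disjoint, and only corners can be centers of the claw K_{1,3}. Hence

$$f_{G(\Lambda)}(A_e)\ge 1/\beta,\qquad f_{G(\Lambda)}(K_{1,3})\le q/\beta .\tag{1}$$

Choose k large enough to include these patterns, the cycles shorter than 3ℓ, the star K_{1,7}, all connected graphs of maximum degree at most 6 and radius at most 2ℓ, and the patterns P_F of Step 6.

Let G = G(Λ_Y) and h = |H|. Below, *few* means O(εh), and a ≈ b means |a − b| = O(εh). The constants depend only on Γ and k.

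**Step 1: good vertices.** Call a vertex of H *bad* if it lies in an image set of size at most εh, and *good* otherwise. Few vertices are bad. If each image set of P contains a good vertex, then f_H(P) > ε, and so f_G(P) > 0. This gives our main tool:

> (∗) If a copy of P in H has a good vertex in each orbit of P, then P occurs in G.

A shortest cycle through a given vertex is induced, and a cycle has one orbit. Therefore *no good vertex lies on a cycle of H shorter than 3ℓ*. Applying (∗) to K_{1,7} then shows that the subgraph H° induced by the good vertices has maximum degree at most 6.

**Step 2: no nearby hubs.** A *branch vertex* is a vertex of degree at least 3 in H. It is *clean* if all vertices within distance ℓ − 1 of it, including itself, are good. We show that all but few branch vertices are clean.

Let x be a good branch vertex that is not clean. Let z be a nearest bad vertex, joined to x by a shortest path of length r ≤ ℓ − 1. We claim that z has at most two good neighbors.

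Suppose otherwise. Extend the path by two good neighbors of z and two neighbors of x, in each case avoiding the neighbor on the path. This gives a homomorphism B_r → H that is injective on each neighborhood. Only z and the leaves at x can be bad, so every three-vertex path of B_r contains a vertex with a good image.

If the homomorphism is not a copy, take a shortest path of B_r, of length at least 2, whose ends have equal or adjacent images. By minimality and local injectivity, its images are distinct and form a cycle. This cycle has length at most r + 3 and contains a good vertex, contradicting Step 1. So the homomorphism is a copy.

The four leaves of B_r form one orbit, and so do x and z. Thus each orbit has a good vertex, and (∗) gives a broom in G. This contradiction proves the claim.

Consequently, x is within H°-distance ℓ of a good neighbor of a bad vertex that has at most two good neighbors. There are few such x, because H° has bounded degree.

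By (∗), the radius-(ℓ − 1) ball around a clean vertex occurs in G, with its center at a corner. It is therefore a subtree of some S_e(ℓ − 1). In particular:

> (†) Every vertex at distance between 1 and ℓ − 2 from a clean vertex has degree at most 2 in H.

**Step 3: types.** By (†), clean vertices have disjoint neighborhoods. Each is the center of an induced claw, so both image sets of K_{1,3} are at least as large as the set of clean vertices. By (1), there are at most (q/β + ε)h clean vertices.

Say that a clean vertex has *type e* if it is the center of a copy of A_e. Its radius-(ℓ − 1) ball then contains S_e(ℓ − 1). By (G1) and Step 2, the ball equals S_e(ℓ − 1), and the type is unique.

By (1), the center of A_e has at least (1/β − ε)h images, and all but few of them are clean. Comparing the two bounds shows that each type has ≈ h/β vertices, and that all but few branch vertices have a type.

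**Step 4: no hubs at the ends of sides.** For each typed x, fix a bow tie centered at x. Its four sides at x are the *arms* of x. Say that x is *blocked at (z,r)* if z is the first bad vertex on one of its arms, r steps from x. Since x is clean, r ∈ {ℓ, ℓ + 1}. We claim that only O(1) vertices are blocked at each pair (z,r).

Suppose otherwise, and pick one such vertex x. Since H° has bounded degree, we can pick two more, x′ and x″, at H°-distance more than 3ℓ from each other and from all good vertices of the bow tie of x. Define two vertex sets.

- I consists of the arm of x up to and including z, a different arm of x of length r with far end y, the first vertex of one tail of x, and the two pendant vertices at y.
- I′ consists of the arm of x′ up to but excluding z, the first vertices of both tails of x′, and the vertex z″ preceding z on the arm of x″.

We check that I ∪ I′ is a copy of Q_r whose main path runs through x′, z, x, y.

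The fixed bow ties are induced. So there are no extra edges within I, or within (I′ ∖ {z″}) ∪ {z}. All vertices of I′ are good and lie within H°-distance ℓ of x′ or x″. Hence I′ is disjoint from I and has no edge to a good vertex of I. For the same reason, z″ is distinct from and non-adjacent to the rest of I′.

It remains to consider a bad vertex z* ≠ z of I, which lies on the arm to y or is pendant at y. Since x′ is clean, a neighbor of z* in I′ is either z″ or at least ℓ − 1 steps along the arm of x′. In both cases it is within two steps of z. Such an edge would close a cycle through x of length at most 2r + 4 < 3ℓ, contradicting Step 1. So I ∪ I′ is a copy of Q_r.

The reflection of Q_r exchanges z with x. It also exchanges the arm to y, and the leaves at y, with the path to x′ and the leaves at x′. It thus maps every bad vertex of the copy to a good one. By (∗), Q_r occurs in G, a contradiction that proves the claim.

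It follows that few typed vertices are blocked. The arms of an unblocked vertex lie in H° and end at branch vertices, and few branch vertices lack a type. So all but few typed vertices are *regular*, meaning that their four arms end at typed vertices.

**Step 5: recovering a cover.** A *triangle of H* consists of three typed vertices joined pairwise by paths of one length, ℓ or ℓ + 1, whose interior vertices have degree 2 in H. By (†), both triangles in the bow tie of a regular vertex are triangles of H. The vertex has degree 6, and its other two edges begin pendant paths, so it lies in no other triangle of H.

A triangle of H, together with the radius-ρ balls around its corners, consists of good vertices. The subgraph they induce therefore occurs in G. By (G1) and (G2), the three types are the three edges at a vertex of Γ, which is left or right according to the side length. We say that the triangle lies *over* that vertex.

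Call a triangle of H *complete* if its corners are regular. All but few typed vertices lie in two complete triangles, so there are ≈ h/β complete triangles over each vertex of Γ. The type-e vertices that lie in two complete triangles define a matching between the complete triangles over the two ends of e. This matching misses few of them.

Add few new elements so that every vertex of Γ has the same number over it as the largest one, and extend the matchings to perfect matchings. The result is an N′-fold cover Λ′ with N′ ≤ h and N′ ≈ h/β. In particular N′ ≥ 1 when K is large.

Let U consist of the complete triangles whose three corners each lie in two complete triangles, together with the tails of those corners. The natural injection from U into G(Λ′) preserves adjacency, non-adjacency, and degrees, and it misses few vertices. Since |G(Λ′)| = βN′ ≈ h, the set U also misses few vertices of H.

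A vertex of U has a neighbor outside U in H exactly when it has one in G(Λ′), and few vertices do. Since degrees in U are at most 6, all but few vertices of U have the same radius-k ball in both graphs. Hence, for every pattern P,

$$f_{G(\Lambda')}(P)=f_H(P)+O(\varepsilon)=f_{G}(P)+O(\varepsilon).\tag{2}$$

**Step 6: reading off the action.** Each word of W corresponds to a closed walk from o. Let r₀ bound the lengths of these walks. The words that fix a point over o are determined by its radius-r₀ ball F in the cover, taken with its root and its projection to Γ. There are finitely many possible F.

Let P_F be the pattern induced by the triangles of the vertices of F and the radius-ρ balls around their corners. Since ℓ > 2ρ + 1, it depends only on F. We claim that, for every N-fold cover Λ,

$$f_{G(\Lambda)}(P_F)=\frac{\#\{\text{points over } o \text{ with ball } F\}}{\beta N}.\tag{3}$$

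By (G1) and (G2), a copy of P_F sends corners to corners of the same type, and triangles to triangles. It thus gives an induced embedding F → Λ that respects the projection. The vertices of F at distance less than r₀ from the root have degree 3, so the image is a whole ball. Conversely, every ball isomorphic to F gives a copy of P_F.

The image of any one vertex of P_F determines the image of a corner. For a vertex in a radius-ρ ball, take the nearest corner. For any other vertex, take the end of its side that has a prescribed type. By unique lifting of paths, the image of that corner determines the embedding of F. So each vertex of P_F has at least as many images as there are embeddings, and each corner has exactly that many. This proves (3).

Let Y′ be the action of Λ′. Then |Y′| = N′ ≤ h. By (2) and (3), the distributions of balls in Λ_Y and Λ′ differ by O(ε). The same then holds for μ_Y^W and μ_{Y′}^W. □

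### A.3 Proof of Lemma 4.5

**The machine.** Encode T = (d,W,𝒟) as an integer m > d whose binary expansion lists d in unary, the words of W, and the members of 𝒟. We use one fixed deterministic Turing machine, on a tape with cells 0,…,m whose two ends are marked. It starts at cell 0 on a blank tape.

The machine runs at a point x of an action. It has a *register* holding a word w, initially empty. At each step it may read the bit [wx = x]. It then either resets w to the empty word, or replaces w by g_i^σ w. Here i is the current cell and σ ∈ {−1,0,1}, with σ = 0 unless 1 ≤ i ≤ d. Its program is as follows.

1. Count the cells to obtain m in binary, and hence T.
2. For each word of W, build it in the register by visiting the appropriate cells, record its bit on a separate track, and reset the register.
3. If the recorded bits show that x fails T, spend one step in a state *reject*.
4. Sweep from cell m to cell 0, turning each cell *idle*. The head disappears at cell 0.

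The work space is O(log m), so it fits on a fixed number of tracks. Until the end of stage 2, the head positions and register words do not depend on x. The *content* of a cell is either *idle*, or its tape symbol together with the state if the head is there.

**The rules.** We use four generators u, t, b, c. Informally, u moves along the tape, t advances time, b applies the generator of the current cell, and c applies the register word.

Each point also has a *color*, which consists of a cell content and a *mark* in {row, column, none}. Let R and C be the sets of points marked row and column. To represent colors, we add one generator for each color. A point has color γ if the generator of γ is the only color generator that fixes it. All other points get a default color.

The rules at a point y are the following.

- **(R1)** uty = tuy and bty = tby, and the points y and by have the same mark.
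- **(R2)** If y ∈ R, then u⁻¹y ∈ R iff ty ∈ C. If y ∈ C, then u⁻¹y ∈ C iff ty ∈ C.
- **(R3)** If y ∈ R, it has the content of a cell of the initial tape. It is the first cell iff u⁻¹y ∉ R, and the last iff uy ∉ R. If it is the first, then cy = y.
- **(R4)** If y is not idle, the content of ty follows from those of u⁻¹y, y, uy by one step of the machine. Neighbors beyond an end mark are ignored, and a head at a point y* reads the bit [cy* = y*].
- **(R5)** If y holds the head and the head moves by θ ∈ {−1,0,1}, let y′ = tu^θ y. Then cy′ = y′ if the step resets the register, and cy′ = tu^θ b^σ cy otherwise.
- **(R6)** y does not hold the state *reject*.

The *height* of y ∈ R is the largest j ≥ 0 such that ty,…,t^j y all lie in C. It is finite, because t is a permutation and y ∉ C. Let R_j be the set of points of R of height j.

Each rule, and membership in each of R, C, and R₀, is determined by which words of a fixed finite set fix y. Let W₀ be this set. It does not depend on T.

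**The action Y.** Compute an integer n > m + 1 that exceeds the running time of the machine by at least 2, whatever bits it reads. Let Y = X × ℤ_n × ℤ_n × {0,1}. The last coordinate is used only by the color generators: each fixes the points of its own color and flips that coordinate elsewhere. We omit it from the notation.

The generators u and t increase i and j in (x,i,j). The row points are those with j = 0 and 0 ≤ i ≤ m. The column points are those with 1 ≤ j ≤ i ≤ m. The content of (x,i,j) is that of cell i at time j in the run at x, and it is idle outside the run.

Let b(x,i,j) = (g_i x,i,j) for 1 ≤ i ≤ d. Let c(x,i,j) = (wx,i,j) if at time j, before the end of stage 2, the head is at cell i with register word w. Both are the identity elsewhere. They are permutations, because these positions and words do not depend on x.

Rules (R1)–(R5) hold everywhere, and (R6) fails on a fraction at most η of Y. With ω = 1/n², the densities of R₀, R, and C are ω, (m + 1)ω, and m(m + 1)ω/2.

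**The tapes in Y′.** Now work in Y′, and let N = |Y′|. Here *few* means O(ηN), and ≈ means equality up to O(ηN), with constants computable from T. The rules fail at few points, and

$$|R_0|\approx\omega N,\qquad |R|\approx(m+1)\omega N,\qquad |C|\approx\tfrac12 m(m+1)\omega N .$$

Words act as permutations. So a statement that fails at few points y also fails at wy for only few y. We use this fact for a number of words that is computable from T.

By (R1) and (R2), u⁻¹ maps all but few points of R_j into R_{j−1}, for 1 ≤ j ≤ m. Hence |R_j| ≤ ωN + O(ηN) for all j ≤ m.

The columns above distinct points of R are disjoint, so the heights sum to at most |C|. Therefore

$$\sum_{j=0}^{m}(m+1-j)\,|R_j|\;\ge\;(m+1)|R|-|C|\;\approx\;\sum_{j=0}^m(m+1-j)\,\omega N .$$

Together with the upper bounds, this gives |R_j| ≈ ωN for all j ≤ m. It follows that few points of R have height above m.

Thus, for all but few x ∈ R₀, we have u^j x ∈ R_j for 0 ≤ j ≤ m, and u⁻¹x ∉ R. We also have u^{m+1}x ∉ R, with few exceptions. Otherwise (R2) would give that point a positive height j, which is at most m outside few cases, and u^m x would have height j − 1 < m.

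By (R3), the points x, ux,…,u^m x therefore carry the initial tape for T, for all but few x ∈ R₀.

**The action X′.** Let X′ = R₀. It has at least ωN/2 points if K_T ≥ 2/ω. By (R1), b maps all but few points of R_i into R_i, for 1 ≤ i ≤ d. So u^{−i}bu^i maps all but few points of R₀ into R₀. Extend this partial injection to a permutation g_i of X′.

By (R1), for each j ≤ n and all but few x ∈ X′,

$$b^{\pm1}t^ju^ix=t^ju^ig_i^{\pm1}x .\tag{4}$$

Consider the run of the machine at x in the action X′. We claim that for all but few x, at each time j until the end of stage 3:

1. The point t^j u^i x has the content of cell i, for 0 ≤ i ≤ m.
2. If the head is at cell i with register word w, then c t^j u^i x = t^j u^i wx.

For j = 0, both statements follow from (R3). Assume them at time j. By the second, c fixes the point holding the head exactly when wx = x, so the head reads the correct bit. Then (R1) and (R4) give the first statement at time j + 1. The second follows from (R1), (R5), and (4) applied at wx. There are at most n steps, and the register words do not depend on x, so the exceptions remain few.

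By (R6), few of these runs reject. Dividing by |X′| ≥ ωN/2 gives err_T(X′) ≤ K_T η for a computable K_T. □

### A.4 Proofs for Sect. 4.4

**Proof of Thm. 4.6.** It suffices to treat k = k₀. Let K ≥ 1 be the constant of Thm. 4.4 for W₀. For a Turing machine M, write T = T_M and define the computable integer

$$J(M)=\lceil 2KK_{T}/\lambda_M\rceil .$$

We first show:

> (‡) If M halts, some action with at most N_k(1/J(M)) points has error less than λ_M on T_M.

Let η = K/J(M). By Thm. 3.1 there is an action X with err_T(X) ≤ η. Let Y be given by Lemma 4.5. The graph G(Λ_Y) has a (k,1/J(M))-surrogate H with |H| ≤ N_k(1/J(M)). Theorem 4.4 turns H into an action Y′, and Lemma 4.5 turns Y′ into an action X′. We have |X′| ≤ |H| and err_T(X′) ≤ K_T η ≤ λ_M/2, which proves (‡).

Now let g be computable. We may assume that it is non-decreasing. By Kleene's recursion theorem, there is a computable sequence of machines M₁, M₂,… with the following behavior, where

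$$J_i=i+\max_{i'\le i}J(M_{i'}).$$

The machine M_i examines all actions for T_{M_i} with at most g(J_{i+1}) points. If one has error less than λ_{M_i}, it runs forever. Otherwise it halts.

Running forever would contradict Thm. 3.1. So M_i halts, and no such small action exists. By (‡), N_k(1/J_i) > g(J_{i+1}). The sequence J_i is strictly increasing, and for J_i ≤ j ≤ J_{i+1} we obtain

$$N_k(1/j)\ge N_k(1/J_i)>g(J_{i+1})\ge g(j).\qquad\square$$

**Proof of Thm. 4.7.** Suppose that a complete pruner exists. Let P₁,…,P_r be the unlabeled patterns with between 2 and k vertices. The single vertex always has frequency 1. Given j, let ε = 1/((r + 1)j), and cut [0,1]^r into boxes ∏[a_i, a_i + ε].

For each box, start with the table of upper bounds f(P_i) ≤ a_i + ε. The one-vertex graph satisfies it. For i = 1,…,r, call the pruner on the current table, with pattern P_i, threshold a_i, and margin ε.

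- If it answers *prune*, discard the box.
- If it answers *keep*, relax all current bounds by ε and add the bound f(P_i) ≥ a_i − ε.

By the second requirement on the pruner, the table remains satisfiable, so every call is legal. Every graph whose frequencies lie in the box satisfies every table that arises. So, by the first requirement, a box that contains a graph is never discarded.

For each remaining box, enumerate graphs until one satisfies the final table. That graph is a (k,(r + 1)ε)-surrogate of every graph in the box. The size of the largest graph found is a computable upper bound on N_k(1/j), contradicting Thm. 4.6. □
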